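# Min-max Ranking for Multiple Agents with Pairwise Costs: A Polylogarithmic Approximation in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-max ranking, $k$ agents share one ordering of $n$ elements, and the goal is to minimize the cost of the worst-off agent. Chen, Im, Moseley, Xu and Zhang gave a polylogarithmic approximation for agents who have different submodular requirements but measure time in the same way.

This paper lets the agents disagree about time as well. We give a randomized polynomial-time $O(\log^{31} n\cdot\log 2k)$-approximation when each agent assigns an arbitrary nonnegative cost to each inverted pair of elements. The same ratio follows for single-machine weighted completion time with $k$ scenarios, where both processing times and weights vary and precedence constraints are allowed. The result also holds for symmetric multicut in directed graphs with $k$ cost functions. It does not extend to all submodular requirements: when agents measure time differently, requirements of the form "one of these two elements" already make polylogarithmic approximation NP-hard.

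## 1 Introduction

Min-max submodular ranking for multiple agents was introduced by Chen, Im, Moseley, Xu and Zhang [6], building on Azar and Gamzu [2]. Each agent has weighted requirements and pays for the time she waits until each is met. One ordering must serve everybody, and its value is the largest total payment.

In that model every element takes one unit of time for every agent. Yet a diagnostic test can be quick for one group of patients and slow for another, and a search result that one user skips can hold another for minutes. A fair ordering should then be judged on each agent's *private clock*.

This change removes a basic tool. With a common clock, interleaving two orderings gives each agent at most twice her cost in the better one. With private clocks, a single element inserted for one agent can be arbitrarily expensive for another.

The difficulty is present even when each requirement asks for one specific element. That case is single-machine scheduling with scenarios. Mastrolilli, Mutsanas and Svensson [16] showed that it has no $O(\log^{1-\gamma}n)$-approximation for any $\gamma>0$, unless NP has quasi-polynomial algorithms. We know of no published algorithm for it whose ratio is polylogarithmic in $n$ and $k$.

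### 1.1 Problem Definition

An instance of *pairwise ranking for multiple agents* (PRMA) consists of a directed graph $G=(V,E)$ with $n\ge2$ vertices and $k$ cost functions $c_i:E\to\mathbb Q_{\ge0}\cup\{\infty\}$. There are no loops or parallel arcs, but opposite arcs are allowed. Given an ordering of $V$, agent $i$ pays $c_i(u,v)$ for every arc $(u,v)$ such that $v$ precedes $u$. The goal is to minimize the largest total payment. Arcs of infinite cost express precedence constraints. We assume that the optimum is finite.

We solve a more general problem, *symmetric multicut for multiple agents* (SMMA). The input also lists *demands*, which are pairs of distinct vertices. A set $F\subseteq E$ is *feasible* if no demand lies within one strongly connected component of $G-F$. The goal is to minimize $\max_i c_i(F)$ over feasible sets.

PRMA is the case in which every pair is a demand. The backward arcs of an ordering form a feasible set. Conversely, a topological order of $G-F$ has all its backward arcs in $F$.

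### 1.2 Applications

**Ranking with Private Clocks.** Agent $i$ spends time $p_i(v)\ge0$ on element $v$. She has a family of nonempty sets with weights $w_i(S)\ge 0$. A set is covered once *all* its elements have appeared, and its cover time is the total $p_i$-time of the shortest prefix that covers it. We minimize the largest weighted sum of cover times.

**Scheduling with Scenarios.** If all sets are singletons, the objective is $\max_i\sum_j w_i(j)C_i(j)$, where $C_i(j)$ is the completion time of job $j$ in scenario $i$. This is the general problem of [16].

**Fair Cuts and Clustering.** SMMA captures directed $s$–$t$ cut and undirected multicut with $k$ cost functions. With one agent per vertex, it also captures min-max correlation clustering [5].

### 1.3 Our Contributions

**Theorem 1.** *There is a randomized polynomial-time algorithm for SMMA, and hence for PRMA, that returns an $O(\log^{31}n\cdot\log 2k)$-approximate solution with high probability.*

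The ratio does not depend on the magnitudes of the costs. We have not optimized the exponent. Section 5 derives the same ratio for scheduling with scenarios, so its approximability is polylogarithmic for polynomially many scenarios, under the assumption of [16]. That section also shows that general submodular requirements are much harder under private clocks.

The algorithm has two parts. The first is a recursive rounding scheme. It confines the problem to thin shells and magnifies each shell by conditioning on a rare event. Each level increases the expected cost by a factor of only $1+O(1/\log n)$.

The recursion has depth $\Theta(\log n/\log\log n)$, so writing down every possible sequence of conditionings would take quasi-polynomial time. The second part avoids this by creating conditionings only when they are needed. It conditions on a random member of a *set* of vertices, and this set is, up to a constant factor, at least as large as the subproblem it serves. Such a conditioning becomes obsolete only after many variables have moved. A regret bound limits the total movement.

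### 1.4 Related Works

**Submodular Ranking.** For a common clock, [6] gives an $O(\ln(1/\epsilon_0)\log(\min\{n,W\})\log k)$-approximation. Here $\epsilon_0$ is the least nonzero marginal value and $W$ is the largest total weight of an agent. The two models are incomparable: theirs has more general requirements, and ours has more general clocks.

**Optimization with Scenarios.** Besides the lower bound above, [16] gives a 2-approximation for the unweighted case. See [12] for other ways of aggregating scenarios. Li, Xu and Zhang [14] give a polylogarithmic approximation for min-max $s$–$t$ path, in quasi-polynomial time on general graphs.

**Cuts and Feedback Sets.** For one agent, PRMA is feedback arc set, which has an $O(\log n\log\log n)$-approximation [9, 19]. Symmetric multicut was studied in [13]. For min-max correlation clustering on general weighted graphs, Charikar, Gupta and Schwartz [5] give an $O(\sqrt n)$-approximation; see also [11].

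**Techniques.** Conditioning and reweighting come from lift-and-project methods [3, 20]. The random shifts follow [15, 18], and the bound on ties is the argument of [17]. The outermost loop is directed ball growing with geometric radii, as in [4]. Our clusters grow by doubling, in the spirit of [1]. The solver uses online gradient descent [21], and its analysis along a tree resembles counterfactual regret minimization [22]. We prove all the facts we need about these tools.

## 2 Warm-up: Averaging over the Agents

Adding up the $k$ cost functions and applying [9, 19] gives an $O(k\log n\log\log n)$-approximation for PRMA. Reweighting the agents controls only their expected costs under a random ordering. The following example shows that this is too weak.

**Proposition 2.** *For every $k\ge3$ there is an instance with $n=k^2$ in which a random ordering gives each agent expected cost $1/k$, but every ordering has value at least $1/4$. No arc costs more than $1/k^2$.*

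*Proof.* Take layers $V_1,\dots,V_k$ of size $k$, indexed cyclically. Agent $i$ has cost $1/k^2$ on every arc from $V_i$ to $V_{i+1}$. A random cyclic rotation of the layers gives each agent expected cost $1/k$.

Given any ordering, let $V_i$ be the layer whose median comes last. At least half of $V_i$ follows at least half of $V_{i+1}$, so agent $i$ pays at least $1/4$. ∎

A distribution over good solutions has a stronger property: all expected costs stay small after conditioning on any event. Our algorithm uses this property repeatedly.

## 3 The Algorithm

By guessing the optimum and scaling, we assume that some feasible $F^*$ has $c_i(F^*)\le1$ for all $i$. An arc is *heavy* if it costs some agent more than 1, and *light* otherwise. Set

$$L=\max\{16,\lceil\log_2 n\rceil\},\qquad H=1+\lceil L/\log_2L\rceil,\qquad \varepsilon=\frac1{1000L},$$

$$\kappa=\varepsilon^6,\qquad \delta=\varepsilon^{13},\qquad \xi=\varepsilon^{16},\qquad \zeta=\varepsilon^{21},\qquad \lambda=\zeta/n^2,\qquad \eta_0=\zeta\lambda^2 .$$

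Note that $H\le L$ and $\zeta^{-H}=n^{O(1)}$.

The algorithm grows a tree of relaxations of depth at most $H$ and then rounds it. We speak of *nodes* of this tree and *vertices* of $G$.

### 3.1 The Tree of Relaxations

Each node has a *container* $X\subseteq V$ and a length $\ell(e)$ for every arc inside $X$. For a light arc, $\ell(e)\in[\lambda,1]$ is a variable. For a heavy arc it is the constant 0, and heavy arcs are omitted from all cost sums. Containers can grow. Every variable starts at its lower bound when it is introduced.

Each node also has linear inequalities called *tests*. A test is *violated* if it fails by more than $\zeta$. Every node has the tests

$$\sum_{e\text{ inside }X}c_i(e)\ell(e)\le2\qquad(i\in[k]).\tag{B}$$

**The root.** Its container is $V$. It has variables $D_{uv}\in[0,1]$, intended to indicate that $u$ comes strictly after $v$. Its other tests, for all vertices $u,v,z$, are

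$$D_{vv}\le0,\qquad D_{av}+D_{vb}+D_{bu}+D_{ua}\ge1\quad\text{for each demand }\{a,b\},\tag{R1}$$

$$D_{zv}-D_{zu}\le\ell(e),\qquad D_{uz}-D_{vz}\le\ell(e)\quad\text{for each arc }e=(u,v).\tag{R2}$$

**Other nodes.** A non-root node has an *orientation*, which is either $G$ or the reverse of $G$, and a *capacity* $m\ge|X|$. It has variables $y_v,M_{uv}\in[0,1]$ for $u,v\in X$. They describe a random cut: $y_v$ is the probability that $v$ is on the source side, and $M_{uv}$ is the probability that both $u$ and $v$ are.

For nonempty sets $C,C'\subseteq X$, let $y(C)$, $M(C,v)$ and $M(C,C')$ denote the corresponding averages. The tests, for $u,u',v,z\in X$, are

$$M_{uv}\le y_u,\qquad M_{uv}\le y_v,\qquad y_v\le M_{vv},\qquad M_{uv}+M_{u'v}\le y_v+M_{uu'},\tag{N1}$$

$$M_{zu}-M_{zv}\le\ell(e)\quad\text{if $e$ goes from $u$ to $v$ in the node's orientation}.\tag{N2}$$

One further family is checked only where Algorithm 1 explicitly says so:

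$$2M(C,C')\le M(C,C)+M(C',C').\tag{N3}$$

**Children.** A child is attached to its parent through affine forms $\alpha$ and $\beta_v$ in the parent's variables. Think of $\alpha$ as the probability of the conditioning event, and of $\beta_v/\alpha$ as the intended value of the child's $y_v$.

The root has two permanent children for each $z\in V$, with container $V$, capacity $n$ and $\alpha=1$.

- The *out-child* of $z$ has the reverse orientation and $\beta_v=D_{zv}$.
- The *in-child* of $z$ has the orientation of $G$ and $\beta_v=D_{vz}$.

A node of depth $1\le h<H$ maintains a changing collection of *centers*. A center of *level* $t=t(C)$ is a set $C\subseteq X$ of size $2^t$, together with a *cell* $X_C\subseteq X$. The levels are the integers $0\le t\le L$ with $2^t\le m$.

The node has one child for every pair $P=(B,C)$ of current centers with $t(B)\ge t(C)$, including $B=C$. This child has the opposite orientation, container $X_C$ and capacity $4|C|$. Its forms are

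$$\alpha=(1-\varepsilon)y(B)+\varepsilon y(C),\qquad \beta_v=\alpha-(1-\kappa)M(P,v),$$

where $M(P,v)=(1-\varepsilon)M(B,v)+\varepsilon M(C,v)$.

**Links.** Primes denote the child's variables. There are two kinds of links between a parent and a child.

- The *value link* of $v\in X'$ is violated if $|\alpha y'_v-\beta_v|>\zeta$.
- The *length link* of an arc $e$ inside $X'$ is violated if $\alpha\ge\kappa/3$ and $\alpha\ell'(e)>(1+\varepsilon)\ell(e)$.

**Steps.** A violation triggers a *step*. The step has a *weight* and gives an affine *loss* to one or two nodes.

| Violation | Loss of the node (the parent, for a link) | Loss of the child | Weight |
|---|---|---|---|
| Test, written as $\Lambda\le0$ | $\Lambda$ | none | $1$ |
| Value link | $\pm(y'_v\alpha-\beta_v)$ | $\pm y'_v$ | $1$ |
| Length link | $\ell'(e)\alpha-\ell(e)$ | $\ell'(e)$ | $\ell'(e)$ |

The sign is that of $\alpha y'_v-\beta_v$. In the parent's loss, the child's variable is frozen at its current value. All weights lie in $[\lambda,1]$.

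A node that receives a loss subtracts $\eta$ times the gradient from its variables and clips them to their ranges. The variables $y_v$ use the rate $\eta/m$ instead. The root has $\eta=\eta_0$. A node of depth $h\ge1$ and capacity $m$ has

$$\eta=\eta_0\,\zeta^{3(H-h)}/m^2 .$$

### 3.2 Growing the Tree

Fix a node of depth $1\le h<H$. Centers and nodes are *live* until they are discarded.

**Alarms and epochs.** The *movement* of $v\in X$ is the sum, over all steps so far, of $m|\Delta y_v|+\sum_u|\Delta M_{uv}|$. Vertex $v$ raises a *level-$t$ alarm* whenever its movement reaches a new positive multiple of $\zeta2^t$. It also raises an alarm at every level if it joins $X$ after the node's creation. So an alarm at one level comes with alarms at all lower levels.

For each level, time is divided into *epochs*. Level-$t$ alarms are handled immediately, as follows.

- The $2^t$-th alarm of the current level-$t$ epoch ends the epochs of all levels at most $t$. The centers of these levels are discarded, along with the children that use them and all their descendants.
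- Any other alarm adds its vertex to the cell of every live level-$t$ center. The vertex thereby joins the corresponding children's containers.

**Scores and records.** For a set $C\subseteq X$ of size $2^t$, define

$$d(C,v)=y_v-2M(C,v)+M(C,C),\qquad s(C,v)=10(t+1)\xi-d(C,v).$$

Here $d$ plays the role of the squared distance from $v$ to the centroid of $C$. The *score* $s$ favors close and large centers.

A vertex is *fresh* for a level-$t$ center $C$ if it belonged to $X$ when $C$ was installed and has raised no level-$t$ alarm since. Let $s^0(C,v)$ be its score at installation. The *record* of $v$ is

$$r_t(v)=\max\big(\{0\}\cup\{s^0(C,v): C\text{ live},\ t(C)\ge t,\ v\text{ fresh for }C\}\big).$$

**Algorithm 1 (Grow).** Start with the root and its $2n$ children. Repeat the following iteration.

1. If a link, or a test other than (N3), is violated in the live tree, take its step.
2. Otherwise, suppose that a live node of depth $1\le h<H$ has a vertex $v$ with $r_0(v)=0$. At that node, set $C=\{v\}$ and $t=0$, and loop:
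   - Let $Z=\{u\in X: s(C,u)\ge r_{t+1}(u)-5\xi\}$.
   - If $|Z|<2^{t+1}$, install $C$ with cell $X_C=Z$, create the new children, and end the iteration.
   - Otherwise choose $C'\subseteq Z$ of size $2^{t+1}$. If (N3) is violated for $C,C'$, take its step and end the iteration. If it is not, set $C\leftarrow C'$ and $t\leftarrow t+1$.
3. If neither case applies, stop.

A level-$t$ cell starts with fewer than $2^{t+1}$ vertices and gains fewer than $2^t$. So all capacities are respected.

### 3.3 Rounding

The rounding uses the final live tree. An arc is *long* at a node if $\ell(e)>\zeta$, and *short* otherwise.

A call $\mathrm{Cut}(\sigma,A,\theta)$ at a non-root node $\sigma$ is *legal* if

$$A\subseteq X,\qquad \theta\in[\kappa/2,2\kappa],\qquad y_v\in[\theta-\delta,\theta+2\delta]\ \text{ for all }v\in A.$$

A *descent* is a path inside $A$, in the orientation of $\sigma$, from a vertex with $y\ge\theta+\delta$ to a vertex with $y\le\theta$. The task of the call is to delete an arc from every descent. Calls with $A=\emptyset$ are skipped.

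In such a call, a center $C$ is *usable* if $|y(C)-\theta|\le3\delta$. A child is usable if both its centers are. For a usable child $P=(B,C)$, define

$$f_P(v)=(1-\varepsilon)\Big(M(B,v)+\frac{t(B)\,\xi}{\varepsilon}\Big)+\frac\varepsilon2\big(y_v+s(C,v)\big).$$

The first term makes $\max_Pf_P(v)$ follow $y_v$. The second confines each child to its cell.

Expanding $s$ shows that $f_P(v)$ equals $M(P,v)$ plus a term independent of $v$. Hence $\rho_P(v):=\beta_v/\alpha$ is an affine function of $f_P(v)$ with slope $-(1-\kappa)/\alpha$.

A *shift* is a random integer $g\ge0$ with $\Pr[g\ge j]=(1-\varepsilon)^j$. All draws are independent. The whole rounding aborts if any shift is at least $g_{\max}=1/(10\varepsilon^2)$.

**Algorithm 2 ($\mathrm{Cut}(\sigma,A,\theta)$).**

1. If $\sigma$ has depth $H$, abort. Otherwise delete the long arcs inside $A$.
2. Let $w=(1+3\varepsilon)\theta\delta$. Draw a shift $g_P$ for every usable child. Put $q_P(v)=\lfloor f_P(v)/w\rfloor+g_P$ and $\bar q(v)=\max_Pq_P(v)$. Abort if, for some $v\in A$, more than $L$ children attain the maximum.
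3. Choose $K$ uniformly among the integers with $Kw-(1-\varepsilon/2)\theta\in[\varepsilon\delta,(1-2\varepsilon)\delta]$.
4. For every usable child $P$, let $A_P=\{v\in A:q_P(v)=\bar q(v)=K\}$. The condition $q_P(v)=K$ has the form $\rho_0<\rho_P(v)\le\rho_0+W$, with $W=(1-\kappa)w/\alpha$. Call $\mathrm{Cut}(P,A_P,\rho_0+\varepsilon\delta)$.

**Algorithm 3 (Round).** Delete the arcs that are long at the root. Then, while some strongly connected component $R$ of the remaining graph contains a demand $\{a,b\}$, do the following.

1. By (R1), we can name $a,b$ so that $D_{av}+D_{vb}\ge1/4$ for all $v$. The sets $\{v\in R:D_{av}\le2\kappa\}$ and $\{v\in R:D_{vb}\le2\kappa\}$ are then disjoint. If the first has size at most $|R|/2$, let $\sigma$ be the out-child of $a$. Otherwise let $\sigma$ be the in-child of $b$. Put $\rho(v)=\beta_v$ for this child.
2. Draw a shift $g$. Put $W=(1+2\varepsilon)\delta$ and $\rho_0=\kappa+gW$. The *inner set* is $\{v\in R:\rho(v)\le\rho_0\}$, and the *shell* is $A=\{v\in R:\rho_0<\rho(v)\le\rho_0+W\}$.
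3. Call $\mathrm{Cut}(\sigma,A,\rho_0+\varepsilon\delta)$.

Return the set of deleted arcs.

## 4 Analysis

The analysis rests on two key lemmas.

**Lemma 3.** *If some feasible $F^*$ has $c_i(F^*)\le1$ for all $i$, then Algorithm 1 stops after $n^{O(1)}$ iterations and creates $n^{O(1)}$ nodes.*

**Lemma 4.** *Suppose that Algorithm 1 has stopped. With probability at least $3/4$, Algorithm 3 returns a feasible $F$ with $c_i(F)=O(L^{31}\log2k)$ for all $i$. It always makes at most $nL+1$ iterations.*

We first derive the theorem from these lemmas and then prove them.

*Proof of Theorem 1.* If the arcs that are free for all agents form a feasible set, return it. Otherwise the optimum lies between the least positive cost and the sum of all finite costs. So polynomially many guesses include one in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

For each guess, divide the costs by it and run Algorithm 1 within the limits of Lemma 3. If it stops, run Algorithm 3 repeatedly. Return the best feasible set found. Lemma 4 gives the ratio.

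An iteration of Algorithm 3 visits each node at most once. A step of Algorithm 1 replaces variables by affine functions of the old variables, with rational coefficients of polynomial length, and then clips them. So bit lengths stay polynomial, and so does the running time. ∎

### 4.1 Properties of the Centers

Fix a node of depth $1\le h<H$. Whenever (N1) is not violated,

$$d(C,v)=\operatorname*{avg}_{u,u'\in C}\,(y_v-M_{uv}-M_{u'v}+M_{uu'})\ge-\zeta .$$

Scores are therefore at most $10(L+1)\xi+\zeta\le11L\xi$ at such times. Centers are installed only at such times, so all records lie in $[0,11L\xi]$.

**Fact 5.** *Since a live center $C$ was installed, $y(C)$ and $M(C,C)$ have each changed by at most $2\zeta$. If $v$ is fresh for $C$, then $|s(C,v)-s^0(C,v)|\le5\zeta$.*

*Proof.* Let $t=t(C)$. A vertex $v$ that has raised $j$ level-$t$ alarms since the installation has moved by at most $(j+1)\zeta2^t$. Since $2^t\le m$, both $y_v$ and $M(C,v)$ have changed by at most $(j+1)\zeta$.

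Fewer than $2^t$ level-$t$ alarms have occurred in total. Averaging over $v\in C$ gives the first claim. Taking $j=0$ then gives the second. ∎

**Lemma 6.** *At most $22Lm/2^t$ level-$t$ centers are installed in one level-$t$ epoch. Every live center satisfies $y(C)-M(C,C)\le11L\xi$.*

*Proof.* We claim that the loop in Algorithm 1 maintains

$$\operatorname*{avg}_{u\in C}\big(s(C,u)-r_t(u)\big)\ge\xi.\tag{1}$$

Initially $s(\{v\},v)\ge10\xi-\zeta$ and $r_0(v)=0$. When the loop passes from $C$ to $C'$, test (N3) is not violated. Hence

$$\operatorname*{avg}_{u\in C'}\big(d(C,u)-d(C',u)\big)=M(C,C)-2M(C,C')+M(C',C')\ge-\zeta .$$

So the average score over $C'$ rises by at least $10\xi-\zeta$. Since $C'\subseteq Z$, this proves (1) for $C'$.

By (1), installing a level-$t$ center raises $\sum_vr_t(v)$ by at least $2^t\xi$. Within a level-$t$ epoch, no center of level at least $t$ is discarded. The sum therefore falls only at level-$t$ alarms, by at most $11L\xi$ each time. It always lies in $[0,11L\xi m]$. The number of installations is thus at most $11L(m+2^t)/2^t\le22Lm/2^t$.

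Finally, $y(C)-M(C,C)=\operatorname{avg}_{u\in C}d(C,u)$. By (1), this is at most $10(t+1)\xi-\xi$ at installation. By Fact 5, it later grows by at most $4\zeta$. ∎

**Lemma 7.** *Suppose that Algorithm 1 has stopped and the node is live. For $v\in X$, let $\bar s(v)$ be the maximum of $s(C,v)$ over live centers. Then $-\xi\le\bar s(v)\le11L\xi$. If a live center $C$ has $s(C,v)\ge\bar s(v)-\xi$, then*

$$v\in X_C,\qquad y_v-M(C,v)\le23L\xi,\qquad |y(C)-y_v|\le23L\xi .$$

*Proof.* Since $r_0(v)>0$, Fact 5 gives $\bar s(v)\ge-5\zeta$. The upper bound was shown above.

Let $C$ be as in the statement, with level $t$. If $v$ is not fresh for $C$, an alarm has put it in $X_C$. Otherwise, let $r$ be the value of $r_{t+1}(v)$ when $C$ was installed.

If $r>0$, it was attained by a center of higher level. That center is still live because $C$ is. Also, $v$ is still fresh for it, because $v$ has raised no level-$t$ alarm since. Hence $\bar s(v)\ge r-5\zeta$, which also holds if $r=0$. It follows that $s^0(C,v)\ge r-\xi-10\zeta\ge r-5\xi$. So $v$ belonged to the initial cell $Z$.

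Next, $d(C,v)\le10(L+1)\xi+2\xi\le11L\xi$. By Lemma 6,

$$\big(y_v-M(C,v)\big)+\big(y(C)-M(C,v)\big)=d(C,v)+y(C)-M(C,C)\le22L\xi .$$

Each bracket on the left is at least $-\zeta$ by (N1). Both remaining claims follow. ∎

### 4.2 The Tree Has Polynomial Size

Consider any finite prefix of the run. For a node $\sigma$, let $I_\sigma$ be the total weight of steps on the links to its parent. Let $U_\sigma$ be the total weight of its other steps. For non-root nodes, put $\Gamma_\sigma=m^2/\eta\ge1$.

Sums over children $\sigma'$ include discarded children. Note that $\sum_{\sigma'}I_{\sigma'}\le U_\sigma$.

**Lemma 8.** *Every non-root node satisfies $\sum_{\sigma'}\Gamma_{\sigma'}\le\Gamma_\sigma/4+\zeta(U_\sigma+I_\sigma)/16$.*

*Proof.* Write $J=U_\sigma+I_\sigma$. In each step, the gradient with respect to $(M,y)$ has $\ell_1$-norm at most four times the weight. The total movement of all vertices is therefore at most $4\eta J$. So there are at most $m+4\eta J/(\zeta2^t)$ level-$t$ alarms, and the number of level-$t$ epochs is at most

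$$1+\sum_{t'\ge t}\Big(\frac m{2^{t'}}+\frac{4\eta J}{\zeta4^{t'}}\Big)\le\frac{3m}{2^t}+\frac{6\eta J}{\zeta4^t}.$$

A level-$t$ epoch lies within one epoch of each higher level. By Lemma 6, at most $44Lm/2^t$ centers of level at least $t$ are live during it. So it sees the creation of at most $1000L^2m^2/4^t$ children $(B,C)$ with $t(C)=t$.

Each such child has $\Gamma_{\sigma'}=\zeta^3(2^{t+2}/m)^4\Gamma_\sigma$. Multiplying these bounds and using $\eta\Gamma_\sigma=m^2$, we get

$$\sum_{\sigma'}\Gamma_{\sigma'}\le256000L^2\zeta^3\sum_t\Big(\frac{3\cdot2^t}m\Gamma_\sigma+\frac{6J}\zeta\Big)\le256000L^2\zeta^3\Big(6\Gamma_\sigma+\frac{12LJ}\zeta\Big).$$

The lemma follows because $\zeta\le10^{-9}L^{-3}$. ∎

**Witnesses.** A *witness* for a non-root node is a pair $(\chi,F)$, with $\chi\in\{0,1\}^V$ and $F\subseteq E$, such that:

- $c_i(F)\le1$ for all $i$;
- $F$ contains every arc that goes from $\chi=1$ to $\chi=0$ in the node's orientation.

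A witness defines a point by $y_v=\chi_v$ and $M_{uv}=\chi_u\chi_v$, with $\ell=1$ on $F$ and $\ell=\lambda$ on the other light arcs. This point satisfies (B) and (N1)–(N3).

For the root, number the strongly connected components of $G-F^*$ in topological order. Let $\pi(v)$ be the number of the component of $v$. The root's witness has $D_{uv}=\mathbf 1[\pi(u)>\pi(v)]$, with $\ell$ defined from $F=F^*$ as above. It satisfies (B), (R1) and (R2).

The *regret* of a node in a step is its loss at the current point minus its loss at the witness. Consider the squared distance to the witness, with the $y$-coordinates weighted by $m$. Variables that have not yet been introduced count at their initial values.

This distance starts at no more than $3m^2$, or $2n^2$ for the root. Clipping does not increase it. A step with gradient $\nabla$ therefore changes it by at most $-2\eta\cdot\text{regret}+\eta^2\|\nabla\|_2^2$.

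We have $\|\nabla\|_2^2\le16n^2$, so $\eta\|\nabla\|_2^2/2\le\zeta\lambda/8$. Every step has weight at least $\lambda$. Summing over the steps gives

$$\text{total regret of }\sigma\le\tfrac32\Gamma_\sigma+\tfrac\zeta8(U_\sigma+I_\sigma).\tag{2}$$

The same holds for the root, with $\Gamma_\sigma=n^2/\eta_0$ and $I_\sigma=0$.

**Lemma 9.** *For any node $\sigma$ and any witness for it, let $R_\sigma$ be its total regret in steps on the links to its parent. Then*

$$R_\sigma\le2\Gamma_\sigma+\tfrac\zeta4I_\sigma-\tfrac\zeta2U_\sigma$$

*if $\sigma$ is not the root. The root satisfies $U_\sigma\le\frac4\zeta\big(\Gamma_\sigma+\sum_{\sigma'}\Gamma_{\sigma'}\big)$.*

*Proof.* We use induction from the leaves upward. In every step counted by $U_\sigma$, the current loss of $\sigma$ is at least $\zeta$ times the weight. For a length link, this holds because

$$\alpha\ell'(e)-\ell(e)\ge\frac{\varepsilon}{1+\varepsilon}\,\alpha\ell'(e)\ge\zeta\ell'(e).$$

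For a test, the loss at the witness is at most 0. It remains to bound the loss at the witness on links to a child $\sigma'$.

Let $\alpha^*,\beta^*_v,\ell^*$ be the values at the witness. We claim that $\sigma'$ has witnesses $(\chi^1,F)$ and $(\chi^2,F)$, with coefficients $\mu_1,\mu_2\ge0$, such that

$$\mu_1+\mu_2=\alpha^*\le1,\qquad\beta^*_v=\mu_1\chi^1_v+\mu_2\chi^2_v .$$

At the root, take $\chi^1=\chi^2=\beta^*$, $\mu_1=1$ and $\mu_2=0$. These are witnesses by (R2). At any other node, $\beta_v^*=\alpha^*(1-(1-\kappa)\chi_v)$. There we take $\chi^1=\mathbf 1-\chi$, $\chi^2=\mathbf 1$, $\mu_1=(1-\kappa)\alpha^*$ and $\mu_2=\kappa\alpha^*$.

On a value link, the parent's loss at its witness equals $\sum_j\pm\mu_j(y'_v-\chi^j_v)$. On a length link, it is

$$\ell'(e)\alpha^*-\ell^*(e)\le\sum_j\mu_j\big(\ell'(e)-\ell^*(e)\big).$$

In both cases it is at most the $\mu$-weighted sum of the child's regrets against its two witnesses. The coefficients do not change over time. By induction, these losses sum to at most $2\Gamma_{\sigma'}+\zeta I_{\sigma'}/4$.

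Comparing with (2) gives

$$R_\sigma+\zeta U_\sigma-2\sum_{\sigma'}\Gamma_{\sigma'}-\tfrac\zeta4U_\sigma\le\tfrac32\Gamma_\sigma+\tfrac\zeta8(U_\sigma+I_\sigma).$$

For a non-root node, substitute Lemma 8. For the root, use $R_\sigma=I_\sigma=0$. ∎

*Proof of Lemma 3.* Apply Lemma 9 to a non-root node with the witness $(\mathbf 1,\emptyset)$. On the links to its parent, the regret is at least $-1$ for a value link and at least 0 for a length link. Hence $R_\sigma\ge-I_\sigma$, which gives

$$U_\sigma\le\tfrac4\zeta(\Gamma_\sigma+I_\sigma).$$

Together with Lemma 8, this implies

$$\sum_{\sigma'}(\Gamma_{\sigma'}+I_{\sigma'})\le\tfrac9\zeta(\Gamma_\sigma+I_\sigma).$$

Let $S_h$ be the sum of $\Gamma_\sigma+I_\sigma$ over all nodes of depth $h$ ever created. Each child of the root has $\Gamma\le n^4\zeta^{-3H}/\eta_0=n^{O(1)}$. The root's bound in Lemma 9 then gives $U_{\rm root},S_1\le n^{O(1)}$. Therefore $S_h\le(9/\zeta)^HS_1=n^{O(1)}$ for every $h$.

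This bounds the number of nodes and the total weight of all steps, in every prefix of the run. Each iteration but the last creates a node or takes a step of weight at least $\lambda=n^{-O(1)}$. ∎

### 4.3 Correctness and Cost of the Rounding

From now on Algorithm 1 has stopped. So no link is violated, and no test other than (N3) is violated.

**Lemma 10.** *Consider a legal call at depth less than $H$, and let $v\in A$. A usable child exists, and $\bar f(v)=\max_Pf_P(v)$ satisfies*

$$|\bar f(v)-(1-\varepsilon/2)y_v|\le\varepsilon\delta/2 .$$

*If a usable child $P=(B,C)$ has $f_P(v)\ge\bar f(v)-\varepsilon\xi/2$, then $v\in X_C$ and $|M(P,v)-y_v|\le\delta$.*

*Proof.* Let $C^*$ attain $\bar s(v)$. It is usable by Lemma 7. Let $B^*$ maximize $\psi(B)=M(B,v)+t(B)\xi/\varepsilon$ over usable centers.

Lemma 7 gives $\psi(C^*)\ge y_v-23L\xi+t(C^*)\xi/\varepsilon$. A center of lower level has $\psi\le y_v+\zeta+(t(C^*)-1)\xi/\varepsilon$, which is smaller because $1/\varepsilon=1000L$. Hence $t(B^*)\ge t(C^*)$. So $(B^*,C^*)$ is a usable child, and it maximizes both terms of $f_P(v)$.

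The bound on $\bar f(v)$ now follows from

$$-23L\xi\le\psi(B^*)-y_v\le\zeta+L\xi/\varepsilon,\qquad|\bar s(v)|\le11L\xi,\qquad L\xi/\varepsilon=\varepsilon\delta/1000 .$$

For the second claim, write

$$\bar f(v)-f_P(v)=(1-\varepsilon)\big(\psi(B^*)-\psi(B)\big)+\tfrac\varepsilon2\big(\bar s(v)-s(C,v)\big).$$

Both differences on the right are nonnegative, so each is at most $\xi$. Lemma 7 gives $v\in X_C$ and $M(C,v)\ge y_v-\delta$. Also $M(B,v)\ge y_v-24L\xi-L\xi/\varepsilon\ge y_v-\delta$. Finally, $M(P,v)\le y_v+\zeta$ by (N1). ∎

**Fact 11.** *Consider a live child with $\alpha\ge\kappa/3$, and put $\rho(v)=\beta_v/\alpha$. Let $W\in[(1+2\varepsilon)\delta,(1+4\varepsilon)\delta]$ and $\theta'=\rho_0+\varepsilon\delta$. Suppose that $A'\subseteq X'$ and $\rho_0<\rho\le\rho_0+W$ on $A'$.*

*(a) Every $v\in A'$ has $y'_v\in[\theta'-\delta,\theta'+2\delta]$.*

*(b) Take a path that runs against the child's orientation, on arcs that are short at the parent. Suppose that it starts with $\rho\le\rho_0$, ends with $\rho>\rho_0+W$, and has its interior in $A'$. Then its interior is nonempty and, read backward, is a descent for $(A',\theta')$.*

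*Proof.* The value links give $|y'_v-\rho(v)|\le\zeta/\alpha$ on $A'$. Moreover $3\zeta/\alpha\le9\varepsilon^{15}\le\varepsilon\delta$. This proves (a).

By (N2) or (R2), $\rho$ rises by at most $2\zeta/\alpha<W$ along each arc of the path. So the interior is nonempty. Its first vertex has $y'\le\rho_0+3\zeta/\alpha\le\theta'$. Its last vertex has $y'\ge\rho_0+W-3\zeta/\alpha\ge\theta'+\delta$. ∎

**Lemma 12.** *A legal call makes only legal calls. Unless the rounding aborts, it deletes an arc from every descent.*

*Proof.* A usable child has $|\alpha-\theta|\le3\delta$. So $\alpha\ge\kappa/3$, and $W=(1-\kappa)(1+3\varepsilon)\delta\theta/\alpha$ lies in the range required by Fact 11. Also $w\le3\varepsilon^{19}$, so $wg_{\max}\le0.3\,\varepsilon\xi$.

If $v\in A_P$, then $q_P(v)=\bar q(v)$, and hence $f_P(v)\ge\bar f(v)-wg_{\max}$. Lemma 10 puts $v$ in the child's container and gives $|M(P,v)-\alpha|\le6\delta$. Therefore $|\rho_P(v)-\kappa|\le6\delta/\alpha\le18\varepsilon\kappa$.

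The child's threshold is within $2\delta$ of $\rho_P(v)$, so it lies in $[\kappa/2,2\kappa]$. With Fact 11(a), this shows that the child's call is legal.

For the second claim, we use induction from depth $H$, where every call aborts. Suppose that a descent survives, so that all its arcs are short. By Lemma 10 and the range of $K$, its first vertex has $\bar f\ge(K+1)w$, and hence $\bar q>K$. Its last vertex has $\bar f+wg_{\max}<Kw$, and hence $\bar q<K$.

Let $u$ be the last vertex of the descent with $\bar q(u)>K$, and choose $P$ with $q_P(u)>K$. Let $z$ be the first vertex after $u$ with $q_P(z)<K$. Every vertex strictly between $u$ and $z$ has $q_P=\bar q=K$, and so lies in $A_P$.

By Fact 11(b), these vertices form a descent for the call on $P$. That call deletes one of its arcs, which is a contradiction. ∎

For agent $i$, define the *mass* of a call as

$$\phi_i=\sum_{e\text{ inside }A}c_i(e)\ell(e).$$

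By (B), $\phi_i\le3$. The long arcs that the call itself deletes cost agent $i$ at most $\phi_i/\zeta$. The next lemma shows that the recursion barely increases the mass.

**Lemma 13.** *In a legal call, each vertex lies in at most $3\kappa$ of the sets $A_P$ in expectation. The calls specified in step 4 have total mass at most $9L/\kappa$, and at most $(1+12\varepsilon)\phi_i$ in expectation. All these quantities count as zero if step 4 is not reached.*

*Proof.* Fix $v$, and let $T$ be the number of children attaining $\bar q(v)$. Write $g_P=\lfloor E_P\rfloor$, where $E_P$ is exponential with $\Pr[E_P\ge1]=1-\varepsilon$. If $T\ge j$, then the $j$ largest values of $\lfloor f_P(v)/w\rfloor+E_P$ are within 1 of each other.

Condition on which children have the $j-1$ largest values, and on the values of all other children. By memorylessness, each of these $j-1$ values is, independently, within 1 of the $j$-th largest with probability at most $\varepsilon$. Hence $\Pr[T\ge j]\le\varepsilon^{j-1}$ and $\mathbb E[T]\le1/(1-\varepsilon)$.

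The integer $K$ is independent of the shifts. It has at least $(1-3\varepsilon)\delta/w-1\ge(1-7\varepsilon)/\theta$ possible values. So $v$ lies in at most $(1+9\varepsilon)\theta\le3\kappa$ sets $A_P$ in expectation. It never lies in more than $L$ of them.

For an arc inside $A_P$, the length link gives

$$\ell'(e)\le(1+\varepsilon)\ell(e)/\alpha\le(1+2\varepsilon)\ell(e)/\theta .$$

The expected total mass is therefore at most $(1+9\varepsilon)(1+2\varepsilon)\phi_i\le(1+12\varepsilon)\phi_i$. The total mass is always at most $L(3/\kappa)\phi_i\le9L/\kappa$. ∎

We also need a standard martingale estimate.

**Fact 14.** *Let $(x_j,z_j)$ be an adapted sequence of bounded length in $[0,b]^2$, with $\mathbb E[z_j-x_j\mid\text{past}]\le0$. For any $r>0$, with probability at least $1-\exp(-r)$,*

$$\sum_jz_j\le(1+\varepsilon)\sum_jx_j+5br/\varepsilon .$$

*Proof.* Put $\gamma=\varepsilon/(5b)$ and $u_j=\gamma(z_j-(1+\varepsilon)x_j)$. Since $|u_j|\le1$,

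$$\exp(u_j)\le1+u_j+u_j^2\le1+u_j+\gamma^2b(z_j+4x_j).$$

The conditional expectation of the right side is at most $1+(5\gamma^2b-\gamma\varepsilon)\,\mathbb E[x_j\mid\text{past}]=1$. Apply Markov's inequality to $\exp(\sum_ju_j)$. ∎

*Proof of Lemma 4.*

**Feasibility.** Consider a completed iteration of Algorithm 3. It has $\kappa\le\rho_0<\rho_0+W\le2\kappa$, so its call is legal by Fact 11(a). By Fact 11(b) and Lemma 12, no remaining path inside $R$ runs against the child's orientation from the inner set to $\{\rho>\rho_0+W\}$.

The new component of each inner vertex therefore lies in $\{v\in R:\rho(v)\le2\kappa\}$, which has size at most $|R|/2$. So each vertex is inner in at most $L$ completed iterations. The inner set always contains $a$ or $b$, by (R1). Hence there are at most $nL$ completed iterations. If there is no abort, the output is feasible by the loop condition.

**Aborts.** In each iteration, the distribution of the shift gives

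$$\Pr[v\text{ is in the shell}]\le\frac{\varepsilon}{1-\varepsilon}\Pr[v\text{ is inner}].\tag{3}$$

Here we define both sets even when the shift causes an abort. A vertex is then inner at most $L+1$ times, so it lies in at most one depth-1 call in expectation. By Lemma 13, it lies in at most $(3\kappa)^{h-1}$ depth-$h$ calls in expectation.

The expected number of calls is thus at most $2n$. A call at depth $H$ occurs with probability at most $n(3\kappa)^{H-1}\le n2^{-6L}$.

By Lemma 6 and $m\le4n$, a node has at most $(176Ln)^2$ live children. A shift reaches $g_{\max}$ with probability at most $\exp(-100L)$. A vertex has more than $L$ ties with probability at most $\varepsilon^L$. Since $n\le2^L$, the probability of an abort is at most

$$n2^{-6L}+(nL+1)\exp(-100L)+2n\big((176Ln)^2\exp(-100L)+n\varepsilon^L\big)<\tfrac18 .$$

**Cost.** Fix an agent $i$, and let $Y_h$ be the total mass of the depth-$h$ calls. Put

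$$b=9L/\kappa,\qquad r=\ln(8kH),\qquad\Delta=5br/\varepsilon=O(L^8r).$$

First apply Fact 14 to the iterations of Algorithm 3. Let $z_j$ be the mass of the call in iteration $j$, or zero if there is none. Let $x_j$ be the sum of $c_i(e)\ell(e)$, with the root's lengths, over arcs whose tail is inner. The hypothesis holds by (3) and the length links. Since $\sum_jx_j\le3(L+1)$, we get $Y_1\le4L+\Delta$.

Next apply Fact 14 to the depth-$h$ calls in order of execution, for each $1\le h<H$. Take $x_j=(1+12\varepsilon)\phi_i$, and let $z_j$ be the total mass specified in step 4. The hypothesis holds by Lemma 13. We get

$$Y_{h+1}\le(1+14\varepsilon)Y_h+\Delta .$$

With probability at least $7/8$, these inequalities hold for all agents and depths. Since $(1+14\varepsilon)^H\le2$, they give $Y_h=O(H\Delta)$. Including the arcs deleted at the root, we conclude that

$$c_i(F)\le\frac1\zeta\Big(3+\sum_hY_h\Big)=O\big(L^{29}H^2\ln(8kH)\big)=O(L^{31}\log2k).\qquad∎$$

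## 5 Special Cases and Inapproximability Results

### 5.1 Private Clocks, Scheduling and Cuts

**Corollary 15.** *Consider ranking with private clocks, where a set is covered once all its elements have appeared, and acyclic precedence constraints are allowed. There is a randomized polynomial-time $O(\log^{31}N\cdot\log2k)$-approximation, where $N$ is the number of elements plus the number of distinct sets. For scheduling $n$ jobs with $k$ scenarios, the ratio is $O(\log^{31}n\cdot\log2k)$.*

*Proof.* Create a vertex for each element and a marker $x_S$ for each distinct set $S$. Add arcs of infinite cost for the precedence constraints, and from every $v\in S$ to $x_S$.

For every marker and every element $v$, add an arc $(x_S,v)$ that costs agent $i$ the amount $w_i(S)p_i(v)$. Here $w_i(S)=0$ if $S$ is not one of her sets.

In an ordering of finite value, agent $i$ pays $w_i(S)$ times the $p_i$-time of the elements before $x_S$. This is at least the weighted cover time of $S$. Equality holds for all agents and sets when the markers are placed as early as possible. Now apply Theorem 1. For scheduling, $N\le2n$. ∎

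**Corollary 16.** *Min-max directed $s$–$t$ cut and min-max undirected multicut with $k$ nonnegative cost functions have randomized polynomial-time $O(\log^{31}n\cdot\log2k)$-approximations. Min-max correlation clustering on weighted graphs has a randomized polynomial-time $O(\log^{32}n)$-approximation.*

*Proof.* For directed cut, add an arc $(t,s)$ of infinite cost and the demand $\{s,t\}$.

For multicut, replace each edge by two opposite arcs with the same costs. This at most doubles the optimum. Given a feasible $F$, cut the edges between different strongly connected components of $G-F$. Each such edge has an arc in $F$.

For correlation clustering, use the reduction to multicut from [7]. Keep the positive edges. Replace each negative edge $uv$ by an edge from $u$ to a new vertex $x_{uv}$, with demand $\{x_{uv},v\}$. Each original vertex is an agent. She pays the weight of every cut edge that arises from an original edge incident to her.

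A clustering gives a multicut with the same payments. Conversely, the components left by a multicut give a clustering in which every disagreement corresponds to a cut edge. ∎

### 5.2 Inapproximability of General Requirements

Corollary 15 does not extend to all the requirements allowed in [6]. Call a set a *hitting requirement* if it is covered as soon as any one of its elements appears. This corresponds to a 0–1 valued submodular function.

We use the following result of Dinur and Safra [8]. For every constant $\gamma>0$, it is NP-hard to approximate, within $2^{\log^{1-\gamma}n}$, the least number of true variables that satisfy a monotone formula of size $n$. Our reduction adapts the known connection between this problem and AND/OR scheduling [8, 10].

**Proposition 17.** *For every constant $\gamma>0$, min-max ranking with private clocks and hitting requirements of size at most two is NP-hard to approximate within $2^{\log^{1-\gamma}n}$.*

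*Proof.* Take a monotone formula with gates of fan-in two. Its variables and gates are the $n$ elements. All weights are 1.

A main agent spends time 1 on each variable and 0 on each gate. She requires the output gate. Each gate also has its own agent, who spends time $n^2$ on that gate and 0 on everything else. The agent of an OR gate has one requirement containing both inputs. The agent of an AND gate has one singleton requirement for each input.

In an ordering of value less than $n^2$, each OR gate follows one of its inputs and each AND gate follows both. So the variables before the output satisfy the formula, and their number is the value of the ordering.

Conversely, take a satisfying assignment. List its true variables, then its true gates in topological order, then everything else in topological order. The value is the number of true variables. So the two optima are equal. ∎

## 6 Conclusion

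Min-max ranking with arbitrary nonnegative pairwise costs has a polylogarithmic approximation in randomized polynomial time. This covers agents with private clocks who need every element of each of their sets, and in particular scheduling with scenarios. Requirements that offer a choice between elements admit no such approximation under private clocks, unless NP has randomized polynomial-time algorithms.

The exponents in both the ratio and the running time are large, so the algorithm is not practical. The main question left open is the correct power of the logarithm. In particular, we do not know whether scheduling with scenarios has an $O(\log nk)$-approximation.

## References

[1] B. Awerbuch and D. Peleg. Sparse partitions. FOCS 1990.

[2] Y. Azar and I. Gamzu. Ranking with submodular valuations. SODA 2011.

[3] B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.

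[4] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.

[5] M. Charikar, N. Gupta and R. Schwartz. Local guarantees in graph cuts and clustering. IPCO 2017. arXiv:1704.00355.

[6] Q. Chen, S. Im, B. Moseley, C. Xu and R. Zhang. Min-max submodular ranking for multiple agents. AAAI 2023. arXiv:2212.07682.

[7] E. Demaine, D. Emanuel, A. Fiat and N. Immorlica. Correlation clustering in general weighted graphs. *Theoretical Computer Science* 361, 2006.

[8] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters* 89, 2004.

[9] G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.

[10] M. Goldwasser and R. Motwani. Intractability of assembly sequencing: unit disks in the plane. WADS 1997.

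[11] S. Kalhan, K. Makarychev and T. Zhou. Correlation clustering with local objectives. NeurIPS 2019. arXiv:1902.10829.

[12] A. Kasperski and P. Zieliński. Single machine scheduling problems with uncertain parameters and the OWA criterion. arXiv:1405.5371.

[13] P. Klein, S. Plotkin, S. Rao and É. Tardos. Approximation algorithms for Steiner and directed multicuts. *Journal of Algorithms* 22, 1997.

[14] S. Li, C. Xu and R. Zhang. Polylogarithmic approximations for robust s-t path. ICALP 2024.

[15] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.

[16] M. Mastrolilli, N. Mutsanas and O. Svensson. Single machine scheduling with scenarios. *Theoretical Computer Science* 477, 2013. Preliminary version in APPROX 2008.

[17] G. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.

[18] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

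[19] P. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[20] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 1990.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[22] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.
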